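\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\title{Biased orientations of a given graph:\\ free convolution, real roots, and good vertex orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\DD{\mathcal D}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cC{\mathcal C}
\newcommand\cR{\mathcal R}
\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\ZZ{\mathbb Z}
\newcommand\EE{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\scm{\mu_{\mathrm{sc}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
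\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=4pt}
\begin{document}

\maketitle

\begin{abstract}
Order the vertices of a graph at random and direct each edge forward with
probability $p'$. For Erd\H{o}s--R\'enyi graphs, Mohar found that the bias
creates a sequence of large eigenvalues of the Hermitian adjacency matrix,
proportional to explicit constants $\Lambda_k$. We show that these constants
also govern other underlying graphs. For almost regular graphs of growing
degree that satisfy a delocalization condition and have limiting spectral
measure $\mu$, the bulk tends to the free convolution of a semicircle law and
the dilations of $\mu$ by all the $\Lambda_k$. For every graph, the expected
characteristic polynomial is expressed through power sums of the $\Lambda_k$
and has real roots. We deduce that every graph of maximum degree $\Delta$ has
an acyclic orientation whose Hermitian adjacency matrix of the second kind has
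largest eigenvalue below $\frac{3\sqrt3}{2\pi}\Delta+2.65$. This is optimal up
to the additive constant. By the same method, every square matrix $B$ with zero
diagonal can be reordered so that its triangular part has norm at most
$\min\{1.95\|B\|,\frac2\pi\|B\|+2.38\sqrt\Delta\}$, where $\sqrt\Delta$ is the
largest length of a row or column. The coefficient $2/\pi$ is best possible.
The constants $2907$ and $32.42$ in a reordering theorem of Oswald and Zhou
become $3.9$ and $1.95$.
\end{abstract}

\section{Introduction}

Let $G$ be a graph on $V=\{1,\dots,n\}$. Choose a uniformly random linear order
of $V$. Then direct every edge, independently, forward with probability $p'$
and backward otherwise. We call this model $\DD(G,p')$. For $p'=1$ it is a
random acyclic orientation of $G$. When $G$ is itself the random graph
$G(n,p)$, it is, up to isomorphism, the model $\DD(n,p,p')$ of
Mohar~\cite{Mohar2026}.

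For fixed $0<p<1$ and $p'\ne\frac12$, Mohar proved that the Hermitian spectrum
of $\DD(n,p,p')$ has two parts. The bulk is semicircular. Outside it there are
eigenvalues asymptotic to $\Lambda_k\,np$, $k\in\ZZ$, where the numbers
$1/\Lambda_k$ form an arithmetic progression. They come from the mean matrix,
which is explicit because all pairs of vertices are equally likely to be
adjacent. We ask what the bias does to the spectrum of a \emph{given} graph,
for which no such diagonalization is available.

The answer is that the orientation acts like a superposition of copies of $G$,
one for each $k$, scaled by $\Lambda_k$. Theorem~\ref{thm:bulk} makes this
precise for the bulk of large, almost regular, spectrally delocalized graphs.
There the superposition is free convolution. The $\Lambda_k$ leave no trace in
the shape of the bulk of $\DD(n,p,p')$ only because a free sum of semicircular
variables is semicircular. For Paley graphs, which are quasirandom, the limit
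is a different law. Theorem~\ref{thm:poly} is an exact counterpart, valid for
every finite graph. It concerns the expected characteristic polynomial. It
implies that, among graphs of a given maximum degree, the complete graph is the
hardest to orient acyclically with small largest eigenvalue of the second kind,
up to an additive constant. For unrestricted orientations and the matrix of the
first kind, the corresponding existence theorem is due to Greaves, Mohar and
O~\cite{GMO}, who used the matching polynomial.

Theorem~\ref{thm:order} applies the method to matrices. Deleting the entries
below the diagonal can increase the operator norm by a factor of order
$\log n$. Oswald and Zhou~\cite[Theorem~3]{OZ}, following a suggestion of
Kashin, showed that every Hermitian matrix can be reordered so that the factor
is at most $2907$. For positive semidefinite matrices with unit diagonal they
obtained $32.42$, and they asked for a better estimate. Their proof applies the
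Kadison--Singer paving theorem recursively. We choose the whole order with a
single interlacing family. This gives the constants $3.9$ and $1.95$, and the
optimal factor $2/\pi+o(1)$ when the rows are short compared with the norm.

We use the interlacing families and barrier functions of Marcus, Spielman and
Srivastava~\cite{MSS1,MSS2}, in the form developed for mixed
determinants~\cite{BB} by Leake and Ravichandran~\cite{LR} and by Ravichandran
and Srivastava~\cite{RS}. Once the order is generated by independent vertex
labels, real-rootedness follows quickly from that theory. The main work is to
identify the polynomial and bound its largest root. The bulk theorem rests on
the principle that random diagonal phases make delocalized matrices
asymptotically free; see Anderson and Farrell~\cite{AF}. For the matrix of the
first kind, the power sums of the $\Lambda_k$ are normalized tangent numbers.
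These occur as free cumulants in a limit theorem of Ejsmont and
Lehner~\cite{EL} on sums of commutators.

\subsection*{Comments about the use of AI}

This paper was written by an AI system. Its numerical constants were evaluated
without software. The terms behind the constant $1.95$ are displayed so that
they can be checked.

\section{The model, normalization, and spectral measures}

\subsection{The random orientation and its constants}

We generate the order by independent labels $x_u$, $u\in V$, uniform on
$(0,1)$. Let $A$ be the adjacency matrix of $G$. The Hermitian adjacency matrix
$H$ of an orientation has $H_{uv}=\zeta$ and $H_{vu}=\overline\zeta$ for every
arc $u\to v$, and zeros elsewhere. Here $\zeta=i$ for the matrix of the first
kind~\cite{GM,LL}, and $\zeta=\omega=(1+i\sqrt3)/2$ for that of the second
kind~\cite{Mohar2020}. Reversing all arcs preserves the spectrum, so we fix
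$p'\in[\frac12,1]$. Put
\[
 \alpha=p'\zeta+(1-p')\overline\zeta,\qquad \tau=|\alpha|^2 .
\]
Then $\EE[H_{uv}\mid x]=A_{uv}K(x_u,x_v)$, where $K(x,y)=\alpha$ for $x<y$ and
$K(x,y)=\overline\alpha$ for $x>y$. If $p'>\frac12$, let
$\theta=\arg\alpha\in(0,\frac\pi2]$ and
\begin{equation}\label{eq:Lambda}
 \Lambda_k=\frac{\operatorname{Im}\alpha}{\theta+k\pi},\qquad k\in\ZZ.
\end{equation}
For $\zeta=\omega$ these are the limits in \cite[Theorem~2(iii)]{Mohar2026},
indexed differently. If $p'=\frac12$, let $\theta=0$, $\Lambda_0=\alpha$, and
$\Lambda_k=0$ for $k\ne0$. In all cases $\Lambda_0=\max_k|\Lambda_k|$. The
\emph{cycle weights} are
\begin{equation}\label{eq:w}
 w_2=1,\qquad w_m=\sum_{k\in\ZZ}\Lambda_k^m\quad(m\ge3).
\end{equation}

\subsection{Spectral measures and free convolution}

We write $\|B\|$ for the operator norm of an $n\times n$ matrix, and
$\|B\|_2^2=\frac1n\Tr B^*B$. For Hermitian $B$, the empirical spectral measure
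is $\mu_B$ and the largest eigenvalue is $\lambda_1(B)$. The largest root of a
real-rooted polynomial $P$ is $\lambda_1(P)$.

For a probability measure $\mu$, let $g_\mu(z)=\int(z-t)^{-1}d\mu(t)$, and let
$a\cdot\mu$ be the image of $\mu$ under $t\mapsto at$. The standard semicircle
law is $\scm$. See \cite{NS} for free convolution $\boxplus$ and free cumulants
$\kappa_m$. If $\mu$ has mean zero and finite variance, and $b_k$ are free
variables with law $\mu$, then $\sum_k\Lambda_kb_k$ converges in $L^2$. We
denote its law by
\[
 \mu^\Lambda=\mathop{\boxplus}_{k\in\ZZ}\,(\Lambda_k\cdot\mu).
\]

A sequence of Hermitian matrices $B_n$ of orders $n\to\infty$ is \emph{flat
with limit $\mu$} if
\begin{equation}\label{eq:flat}
 \frac1n\sum_{u,v}\Bigl|f(B_n)_{uv}-\delta_{uv}\int f\,d\mu\Bigr|^4
 \longrightarrow0
\end{equation}
for every bounded continuous $f$. This is our delocalization condition;
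examples are given in Section~\ref{sec:examples}. It implies
$\mu_{B_n}\to\mu$. If also $\Tr B_n=0$ and $\|B_n\|_2$ is bounded, then $\mu$
has mean zero and finite variance.

\section{Our main theorems}

\begin{theorem}[The bulk]\label{thm:bulk}
Let $G_n$ be graphs whose minimum and maximum degrees are $(1+o(1))d_n$, where
$d_n\to\infty$. Suppose that $A(G_n)/\sqrt{d_n}$ is flat with limit $\mu$, and
let $H_n$ be the matrix of $\DD(G_n,p')$. Then, weakly in probability,
\begin{equation}\label{eq:bulk}
 \mu_{H_n/\sqrt{d_n}}\longrightarrow
 \mu^\Lambda\boxplus\bigl(\sqrt{1-\tau}\cdot\scm\bigr).
\end{equation}
If $\mu$ has compact support, the limit has variance
$1-\tau+\tau\kappa_2(\mu)$ and free cumulants $w_m\kappa_m(\mu)$ for $m\ge3$.
\end{theorem}

In the next theorem, a \emph{cycle} is a cyclic permutation
$(u_1\,\dots\,u_m)$ of $m\ge2$ vertices in which consecutive vertices are
adjacent. Thus an edge gives one cycle, and a longer cycle of $G$ gives two.
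For a family $\cC$ of vertex-disjoint cycles, $v(\cC)$ is the number of covered
vertices.

\begin{theorem}[The expected characteristic polynomial]\label{thm:poly}
Let $G$ be any graph with maximum degree $\Delta\ge1$, let $H$ be the matrix of
$\DD(G,p')$, and let $P(z)=\EE\det(zI-H)$.
\begin{enumerate}
\item With the sum taken over all families of vertex-disjoint cycles,
\begin{equation}\label{eq:P}
 P(z)=\sum_{\cC}z^{n-v(\cC)}\prod_{C\in\cC}(-w_{|C|}).
\end{equation}
All roots of $P$ are real, and $\lambda_1(H)\le\lambda_1(P)$ with positive
probability.
\item We have $\lambda_1(P)\le\Lambda_0\|A\|+2\sqrt{(1+\Lambda_0^2)\Delta}$.
\item If $\zeta=\omega$, then
\begin{equation}\label{eq:additive}
 \lambda_1(P)\le\Lambda_0\Bigl(\Delta+\frac{16}5\Bigr)
   +\frac{3(1-\tau)}{2\Lambda_0}.
\end{equation}
In particular, $G$ has an acyclic orientation with
$\lambda_1(H)<\frac{3\sqrt3}{2\pi}\Delta+2.65$. Every acyclic orientation of
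$K_{\Delta+1}$ has $\lambda_1(H)>\frac{3\sqrt3}{2\pi}\Delta$.
\end{enumerate}
\end{theorem}

For a square matrix $B$ and a linear order $\sigma$ of its index set, let
$U_\sigma$ be obtained by keeping the entries $B_{uv}$ with $u$ before $v$ and
replacing the others by zero. Define
\begin{equation}\label{eq:Psi}
 \Psi(y)=\frac4\pi\Bigl[y+\sum_{j=1,3,5,\dots}
   \bigl(\sqrt{y^2+j^{-2}}-y\bigr)\Bigr],\qquad
 C_*=\min_{y>0}\Psi(y)=1.704\ldots
\end{equation}

\begin{theorem}[Reordering a matrix]\label{thm:order}
Let $B$ be a complex square matrix with zero diagonal, whose rows and columns
have Euclidean length at most $\sqrt\Delta$. Put
\[
 \gamma=\min\Bigl\{1.95\,\|B\|,\ \frac2\pi\|B\|+2.38\sqrt\Delta\Bigr\}.
\]
\begin{enumerate}
\item There is an order $\sigma$ with $\|U_\sigma\|\le\gamma$.
\item If $B$ is real and symmetric, there is an order $\sigma$ with
$\|U_\sigma-U_\sigma^{\mathsf T}\|\le\gamma$.
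\item In both statements, $2/\pi$ cannot be lowered, whatever constant replaces
$2.38$. In \textup{(ii)}, $1.95$ cannot be replaced by a number smaller than
$C_*$.
\end{enumerate}
\end{theorem}

The norm in (ii) is the spectral radius of the first kind of an acyclic
orientation of a graph with real edge weights. The best multiple of $\|B\|$ for
that problem therefore lies between $1.70$ and $1.95$. We do not determine it
exactly.

\section{Ingredients of the proofs}

\subsection{Diagonalization of the bias}

\begin{lemma}\label{lem:kernel}
In $L^2((0,1)^2)$ we have
$K(x,y)=\sum_k\Lambda_ke^{2i(\theta+k\pi)(y-x)}$. Hence
$\sum_k\Lambda_k^2=\tau$, and for $m\ge2$,
\[
 \EE\bigl[K(x_1,x_2)K(x_2,x_3)\cdots K(x_m,x_1)\bigr]=\sum_k\Lambda_k^m .
\]
\end{lemma}

\begin{proof}
The case $p'=\frac12$ is trivial. Otherwise, since
$\overline\alpha e^{2i\theta}=\alpha$, the function
$K(x,y)e^{-2i\theta(y-x)}$ is a $1$-periodic function of $t=y-x$. It equals
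$\alpha e^{-2i\theta t}$ on $(0,1)$, and its $k$-th Fourier coefficient is
$\alpha(1-e^{-2i\theta})/(2i(\theta+k\pi))=\Lambda_k$. So the Hilbert--Schmidt
operator with kernel $K$ has eigenvalues $\Lambda_k$. The expectation is the
trace of its $m$-th power.
\end{proof}

This is the continuous form of the diagonalization in
\cite[Lemma~1]{Mohar2026}.

\subsection{Stable polynomials}

Let $\CC_+$ be the open upper half-plane. A real polynomial $f(y_1,\dots,y_n)$
is \emph{stable} if it has no zero in $\CC_+^n$. For a Hermitian matrix $\cA$
and a diagonal matrix $Y$ of variables, $\det(Y-\cA)$ is stable.
Differentiation, identification of variables and substitution of real numbers
preserve stability, unless the result is zero; see \cite[Section~2]{LR}. For
stable $f$, the \emph{barrier function} $\Phi_v^f=\partial_vf/f$ has
nonpositive imaginary part on $\CC_+^n$, as one sees by factoring $f$ in the
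variable $y_v$. By continuity, the same holds at boundary points where
$f\ne0$.

We will use the following monotonicity principle.
\begin{quote}
(M) If $h(t,\lambda)$ is stable and its leading coefficient in $t$ does not
vanish for $\lambda\ge0$, then its ordered roots in $t$ are nonincreasing
functions of $\lambda\ge0$.
\end{quote}
Indeed, the roots are real, continuous, and analytic outside a finite set. If a
root had positive derivative at $\lambda_0$, its continuation to
$\lambda_0+i\varepsilon$ would give a zero in $\CC_+^2$.

Call a stable $f$ \emph{admissible} if it contains the monomial
$\prod_uy_u^{\deg_uf}$ with positive coefficient. A point $y\in\RR^n$ is
\emph{above the roots} of $f$ if $f(y')>0$ whenever $y'\ge y$ coordinatewise.
The following facts are standard in the barrier method \cite{MSS2,LR}.

\begin{lemma}\label{lem:facts}
Let $f$ be admissible, and let $u$ be an index with $r=\deg_uf\ge1$.
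\begin{enumerate}
\item If $f(y+t\one)>0$ for all $t\ge0$, then $y$ is above the roots of $f$.
\item A point above the roots of $f$ is above the roots of the admissible
polynomial $\partial_uf$.
\item If $y$ is above the roots of $f$, then for each $v$,
\[
 f(y+te_u)=a_0\prod_{l=1}^r(t+s_l),\qquad
 \Phi_v^f(y+te_u)=a+\sum_{l=1}^r\frac{b_l}{t+s_l},
\]
with $a_0>0$, $s_l>0$, $a\in\RR$ and $b_l\ge0$. In particular, above the roots,
$\Phi_v^f$ is nonincreasing in every coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply (M) to $f(y+t\one+\lambda(y'-y))$, where $y'\ge y$. Next,
consider a real rational function that is bounded at infinity and has
nonpositive imaginary part on $\CC_+$. It is a constant plus a sum of terms
$b/(t+s)$ with $b\ge0$ and $s$ real. For $y'$ above the roots, the function
$\Phi_u^f(y'+t\one)$ is of this kind. Its poles are negative, and it is
asymptotic to $r/t$. So it is positive at $t=0$, which proves (ii). In (iii),
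$a_0>0$ follows by iterating (ii), and $s_l>0$ because $y$ is above the roots.
The second formula is the same representation, applied to $\Phi_v^f(y+te_u)$.
\end{proof}

\subsection{A polynomial of a block matrix and its largest root}

A \emph{hollow block matrix} is a Hermitian matrix $\cA$ indexed by
$V\times[r]$ whose $r\times r$ blocks $\cA_{uv}$ satisfy $\cA_{uu}=0$. Define
\begin{equation}\label{eq:Q}
 Q_\cA(z)=\sum_Tz^{n-|T|}\det(-\cA[T])
 =\sum_\cC z^{n-v(\cC)}\prod_{(u_1\dots u_m)\in\cC}
   \bigl(-\Tr\cA_{u_1u_2}\cdots\cA_{u_mu_1}\bigr).
\end{equation}
Here $T$ runs over the subsets of $V\times[r]$ with at most one element in each
$\{u\}\times[r]$, $\cA[T]$ is the principal submatrix, and $\cC$ runs over the
families of disjoint cycles of the complete graph. For $r=1$, $Q_\cA$ is the
characteristic polynomial.

Given a real matrix $X=\diag(X_1,\dots,X_r)$ and $S\subseteq V$, put
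\[
 F_S(y)=\prod_{u\in S}\frac{\partial_u^{r-1}}{(r-1)!}\,
 \det\bigl(\diag(y)\otimes I_r+I_n\otimes X-\cA\bigr).
\]
These polynomials are admissible. The determinant is the sum, over \emph{all}
$T\subseteq V\times[r]$, of $\det(-\cA[T])\prod_{(u,k)\notin T}(y_u+X_k)$.
Differentiating term by term gives
\begin{equation}\label{eq:FV}
 F_V(t\one)=Q_\cA(rt+\Tr X).
\end{equation}
Hence $Q_\cA$ is real-rooted. The zero diagonal blocks are used through the
next observation, which leads to both a lower and an upper bound on
$\lambda_1(Q_\cA)$.

\begin{lemma}\label{lem:cap}
Let $u\notin S$, and let $y$ be above the roots of $\partial_u^rF_S$. Fix all
variables of $F_S$ except the $u$-th at their values in $y$. Then all roots of
the resulting polynomial are at least $-\max_kX_k$.
\end{lemma}

\begin{proof}
Let $h(t,\lambda)$ be the value of $F_S$ when the $u$-th variable is $t$ and
the others are $y_v+\lambda$. By (M), its roots in $t$ do not increase with
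$\lambda\ge0$. Since $\cA_{uu}=0$, the coefficient of the highest power of
$\lambda$ is a positive multiple of $\prod_k(t+X_k)$. So the roots tend to the
numbers $-X_k$ as $\lambda\to\infty$.
\end{proof}

For direct sums, part (i) below is due to Ravichandran and Srivastava
\cite[Theorem~6]{RS}, with a different proof. Part (ii) is a barrier argument
in the manner of \cite{LR}, combined with Lemma~\ref{lem:cap}.

\begin{lemma}\label{lem:barrier}
Let $\cA$ be a hollow block matrix.
\begin{enumerate}
\item We have $\lambda_1(\cA)\le\lambda_1(Q_\cA)$.
\item Let $s>0$, $R_1,\dots,R_r\ge0$, $R=\max_kR_k$ and $X_k=s+R_k$. Suppose
that $I_n\otimes X-\cA$ is positive definite and that all diagonal entries of
its inverse are at most $1/s$. Then
\[
 \lambda_1(Q_\cA)\le s+\sum_{k=1}^rR_k+\frac{sR}{s+R}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts are trivial for $r=1$, so let $r\ge2$.

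(i) Take $X=0$ and $z>\lambda_1(Q_\cA)$. Let $y^S$ have coordinates $z/r$ on
$S$ and $z$ elsewhere. We show by downward induction that $y^S$ is above the
roots of $F_S$. For $S=V$, use \eqref{eq:FV} and Lemma~\ref{lem:facts}(i).

Suppose the claim holds for $S+u$, where $u\notin S$, and let $y\ge y^{S+u}$
with $y_u=z/r$. By Lemma~\ref{lem:facts}(ii), $y$ is above the roots of
$\partial_u^rF_S$. So $F_S$, as a polynomial in the $u$-th variable, has a
positive leading coefficient $a_0$. By Lemma~\ref{lem:cap}, its roots
$\eta_1,\dots,\eta_r$ are nonnegative. Since
\[
 0<F_{S+u}(y)=a_0\Bigl(z-\sum_l\eta_l\Bigr),
\]
every $\eta_l$ is smaller than $z$. This proves the claim for $S$. For
$S=\emptyset$ it gives $\lambda_1(\cA)<z$.

(ii) Define $\delta>0$ by $r\delta=(r-2)s+s^2/(s+R)$. Now let $y^S$ have
coordinates $-\delta$ on $S$ and $0$ elsewhere. We show by upward induction
that $y^S$ is above the roots of $F_S$ and that
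\begin{equation}\label{eq:invariant}
 \Phi_v^{F_S}(y^S)\le r/s\qquad\text{for all }v\notin S.
\end{equation}
For $S=\emptyset$ this follows from the hypothesis. Assume it for $S$, let
$u\notin S$, and write $F_S(y^S+te_u)=a_0\prod_l(t+s_l)$ with
$s_1\ge\dots\ge s_r>0$. Then $\sum_l1/s_l\le r/s$ by \eqref{eq:invariant}, and
$s_1\le s+R$ by Lemma~\ref{lem:cap}. Using $s_l\ge2s-s^2/s_l$, we obtain
\[
 \sum_{l\ge2}s_l\ge2(r-1)s-s^2\Bigl(\frac rs-\frac1{s_1}\Bigr)
 =(r-2)s+\frac{s^2}{s_1}\ge r\delta .
\]
Therefore
\begin{equation}\label{eq:sprime}
 s':=\sum_{l=1}^rs_l-r\delta\ge s_1>0.
\end{equation}

Put $f=F_{S+u}$. The point $y^S$ is above its roots, and
$f(y^S+te_u)=a_0(rt+\sum_ls_l)$. Thus $\delta\Phi_u^f(y^S)<1$. Since $f$ is
affine in the $u$-th variable and $\Phi_u^f$ is nonincreasing,
\[
 f(y-\delta e_u)=f(y)\bigl(1-\delta\Phi_u^f(y)\bigr)>0
 \qquad\text{for all }y\ge y^S.
\]
So $y^{S+u}$ is above the roots of $f$. For $v\notin S+u$,
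Lemma~\ref{lem:facts}(iii) gives
\[
 \partial_vF_S(y^S+te_u)
 =\Bigl(a+\sum_l\frac{b_l}{t+s_l}\Bigr)\,a_0\prod_l(t+s_l).
\]
Differentiate $r-1$ times in $t$ and put $t=-\delta$. By \eqref{eq:sprime},
\[
 \Phi_v^f(y^{S+u})=a+\frac{\sum_lb_l}{s'}
 \le a+\sum_l\frac{b_l}{s_l}=\Phi_v^{F_S}(y^S)\le\frac rs .
\]
This completes the induction. By \eqref{eq:FV},
$\lambda_1(Q_\cA)\le\Tr X-r\delta$, which is the stated bound.
\end{proof}

Let $\cB$ be a hollow block matrix with blocks of order $q$, and let
$\ell_1,\dots,\ell_N$ be real. Their \emph{superposition} is the hollow block
matrix with blocks $\cA_{uv}=\bigoplus_k\ell_k\cB_{uv}$, of order $r=qN$. By
\eqref{eq:Q}, $Q_\cA$ arises from $Q_\cB$ by multiplying the weight of every
$m$-cycle by $\sum_k\ell_k^m$.

\begin{lemma}\label{lem:super}
Suppose that the rows of $\cB$ have length at most $\sqrt\Delta$ and that
$q\sum_k\ell_k^2\le1$. Put $\ell=\max_k|\ell_k|$. The superposition satisfies
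\begin{equation}\label{eq:bound1}
 \lambda_1(Q_\cA)\le\ell\|\cB\|+2\sqrt{(1+\ell^2)\Delta}.
\end{equation}
If $\|\cB\|\le1$, $s>0$, $R_k=\frac12\bigl(\sqrt{s^2+4\ell_k^2}-s\bigr)$ and
$R=\max_kR_k$, then also
\begin{equation}\label{eq:bound2}
 \lambda_1(Q_\cA)\le s+q\sum_kR_k+\frac{sR}{s+R}.
\end{equation}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:barrier}(ii) with every $R_k$ repeated $q$ times. Its
hypotheses can be checked for each matrix $X_kI-\ell_k\cB$ separately.

For \eqref{eq:bound1}, take $t>0$, $s=\ell\|\cB\|+t$ and
$R_k=\ell_k^2\Delta/t$. Every principal submatrix of $X_kI-\ell_k\cB$ has least
eigenvalue at least $t$. By the Schur complement formula, the reciprocal of any
diagonal entry of $(X_kI-\ell_k\cB)^{-1}$ is at least
$X_k-\ell_k^2\Delta/t=s$. Since $sR/(s+R)\le R$, we get the bound
$\ell\|\cB\|+t+(1+\ell^2)\Delta/t$. Now optimize $t$.

For \eqref{eq:bound2}, note that $X_k^2-\ell_k^2=sX_k>0$. For $|t|\le1$ we have
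$0<(X_k-\ell_kt)^{-1}\le(X_k+\ell_kt)/(sX_k)$. Substitute $\cB$ for $t$ and use
that its diagonal is zero.
\end{proof}

\subsection{An interlacing family of vertex orders}

We use the following fact \cite[Section~4]{MSS1}. If every convex combination
of finitely many monic polynomials of the same degree is real-rooted, then for
each such combination, some polynomial occurring with positive weight has
largest root at most that of the combination.

\begin{lemma}\label{lem:interlace}
Let $\varepsilon_u$, $u\in V$, be independent random variables with finitely
many values, independent of the labels $x$. Let $\cA$ be a random hollow block
matrix in which $\cA_{uv}$ is determined by $\varepsilon_u$, $\varepsilon_v$
and the sign of $x_v-x_u$. Then $\EE Q_\cA$ is real-rooted, and
$\lambda_1(\cA)\le\lambda_1(\EE Q_\cA)$ with positive probability.
\end{lemma}

\begin{proof}
First let $x_u$ be uniform on $\{(j+\frac u{n+1})/N:0\le j<N\}$, so that there
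are no ties. Let $\pi_u$ be the law of $\xi_u=(x_u,\varepsilon_u)$. Form a
larger hollow block matrix $\widetilde\cA$, whose entry in position
$((u,\xi,k),(v,\xi',l))$, $u\ne v$, is
\[
 \sqrt{\pi_u(\xi)\pi_v(\xi')}\;\cA_{uv}(\xi,\xi')_{kl}.
\]
Pad it with zeros so that all blocks have the same order. By \eqref{eq:Q},
$\EE Q_\cA=Q_{\widetilde\cA}$, which is real-rooted. This remains true for
arbitrary laws $\pi_u$ on the same finite sets. By the fact quoted above, we
can therefore fix $\xi_1,\dots,\xi_n$ one at a time without increasing the
largest root of the conditional expectation. By Lemma~\ref{lem:barrier}(i), the
final outcome has
$\lambda_1(\cA)\le\lambda_1(Q_\cA)\le\lambda_1(\EE Q_\cA)$.

As $N\to\infty$, the law of the order tends to the uniform law. The roots of a
monic polynomial depend continuously on its coefficients, and there are only
finitely many possible matrices $\cA$. Both assertions pass to the limit.
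\end{proof}

\subsection{Asymptotic freeness of the copies}

Let $\Gamma$ be a directed multigraph, loops allowed, with an $n\times n$
matrix $B_e$ on every edge. Its \emph{graph sum} is
\[
 \Sigma(\Gamma)=\sum_{\phi:V(\Gamma)\to[n]}\ \prod_{e=(a,b)}
 (B_e)_{\phi(a)\phi(b)} .
\]
Mingo and Speicher \cite{MS} proved that
$|\Sigma(\Gamma)|\le n\prod_e\|B_e\|$ if the underlying undirected multigraph
is connected and has no bridge. We need a variant that gains from small
entries. Estimates of this type also appear in \cite{WZF}.

\begin{lemma}\label{lem:graphsum}
Let $\Gamma$ be connected and bridgeless, with all degrees at least $4$. If
$\|B_e\|\le1$ and $\frac1n\sum_{u,v}|(B_e)_{uv}|^4\le\varepsilon^4$ for all
$e$, then $|\Sigma(\Gamma)|\le\varepsilon n$.
\end{lemma}

\begin{proof}
For any connected bridgeless multigraph with a root $o$, let $\Sigma_u$ be the
part of the graph sum with $\phi(o)=u$. Glue $N$ copies at $o$ and add a loop
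carrying $e_ue_u^*$. The Mingo--Speicher bound gives
$|\Sigma_u|^N\le n\prod_e\|B_e\|^N$. Letting $N\to\infty$, we get
$|\Sigma_u|\le\prod_e\|B_e\|$.

Our $\Gamma$ has an edge $e=(o,o')$ whose deletion leaves it connected and
bridgeless. Indeed, take a loop if there is one. Otherwise take the last ear of
an ear decomposition, which is a single edge because no vertex has degree $2$.
When $\phi(o)=u$, we may replace $e$ by a loop at $o'$ carrying the diagonal
matrix with entries $(B_e)_{uv}$, $v\in[n]$. Hence
$|\Sigma_u|\le\max_v|(B_e)_{uv}|$. Sum over $u$ and apply H\"older's
inequality.
\end{proof}

\begin{lemma}\label{lem:free}
Let $B=B_n$ be flat with limit $\mu$, with zero diagonal and $\|B\|_2$ bounded.
Let $M$ have zero diagonal and entries $M_{uv}=B_{uv}K(x_u,x_v)$. For every
$z\in\CC_+$,
\begin{equation}\label{eq:diag}
 \frac1n\sum_u\EE\bigl|(z-M)^{-1}_{uu}-g_{\mu^\Lambda}(z)\bigr|^2
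 \longrightarrow0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: Truncation.}
Let $D=\diag(e^{2\pi ix_u})$. Conjugation by $\diag(e^{2i\theta x_u})$ does not
affect \eqref{eq:diag}. By Lemma~\ref{lem:kernel}, it turns $M$ into
\[
 \sum_{k\in\ZZ}\Lambda_kD^{-k}BD^k .
\]
The sum of the terms with $|k|>L$ has expected squared $\|\cdot\|_2$-norm
$\|B\|_2^2\sum_{|k|>L}\Lambda_k^2$. In the other terms, replace $B$ by $f(B)$,
where $f(t)=\max\{-J,\min\{t,J\}\}$. This is a change of rank at most
$(2L+1)n\|B\|_2^2/J^2$. For large $L$, and then large $J$, both changes move
the resolvent arbitrarily little in mean square $\|\cdot\|_2$-norm, uniformly
in $n$. Likewise $\sum_{|k|\le L}\Lambda_kf(b_k)$ approximates
$\sum_k\Lambda_kb_k$ in $L^2$.

It therefore suffices to treat $M'=\sum_{|k|\le L}\Lambda_kD^{-k}f(B)D^k$,
whose norm is bounded. By polynomial approximation, it suffices to show that
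the diagonal entries of each power of $M'$ tend, in the sense of
\eqref{eq:diag}, to the corresponding moment of
$\sum_{|k|\le L}\Lambda_kf(b_k)$.

\smallskip\noindent\emph{Step 2: Reduced words.}
By repeated centering, a power of $M'$ is a linear combination of $I$ and of
words
\[
 W=D^{k_0}f_1(B)D^{k_1}\cdots f_m(B)D^{k_m},\qquad m\ge1,
\]
where the $f_j$ are bounded and continuous, $\int f_j\,d\mu=0$, and
$k_1,\dots,k_{m-1}\ne0$. The coefficients do not depend on $n$. No other power
of $D$ occurs alone, since the total exponent is always zero. The coefficient
of $I$ is the trace computed as if $D$ were a Haar unitary free from a variable
with law $\mu$. Conjugates of that variable by distinct powers of such a
unitary are free. So this coefficient is the required moment.

\smallskip\noindent\emph{Step 3: The words have small diagonals.}
Expand $|W_{uu}|^2$ as a sum over two closed walks from $u$. The outer phases
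cancel, and each of the $2m-2$ inner positions carries a phase of mean zero.
Apply the classical moment--cumulant formula to these phases. By independence,
a joint cumulant vanishes unless all its positions have the same index, and
then it does not depend on that index. Thus $\sum_u\EE|W_{uu}|^2$ is a fixed
linear combination of graph sums, one for each partition of the inner positions
without singletons. Each multigraph is connected, and its degrees are even and
at least $4$. In particular it has no bridge. By \eqref{eq:flat} and
Lemma~\ref{lem:graphsum}, $\sum_u\EE|W_{uu}|^2=o(n)$.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{thm:bulk}}

\begin{proof}
Write $H/\sqrt d=M+N$, where $M=\EE[H\mid x]/\sqrt d$ is covered by
Lemma~\ref{lem:free}. Let $\EE'$ denote expectation given $x$. Under $\EE'$,
the entries of $N$ on different edges are independent and centered, with
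$|N_{uv}|\le2/\sqrt d$ and $\EE'|N_{uv}|^2=(1-\tau)/d$.

Fix $z$ with $\operatorname{Im}z\ge2$, and let $\cR=(z-M-N)^{-1}$. For an edge
$e$, let $Y_e$ be the part of $N$ on $e$, and let $\cR^e$ be the resolvent with
$Y_e$ removed. These resolvents have norm at most $\frac12$. For $e=ab$, the
identity $\cR-\cR^e=\cR Y_e\cR-\cR Y_e\cR^eY_e\cR$ gives
\[
 |\cR_{vv}-\cR^e_{vv}|
 =O\Bigl(\frac{|\cR_{va}\cR_{bv}|+|\cR_{vb}\cR_{av}|}{\sqrt d}
   +\frac{|\cR_{va}|+|\cR_{vb}|}d\Bigr).
\]
The squares of these bounds, summed over all edges, give $O(1/d)$. By the
Efron--Stein inequality, the conditional variance of $\cR_{vv}$ is $O(1/d)$.

For $e=uv$ we also have $\cR=\cR^e+\cR^eY_e\cR^e+O(1/d)$ and
$\cR^e=\cR+O(d^{-1/2})$ in norm. Since $\cR^e$ is conditionally independent of
$N_{uv}$, we obtain the identity of row vectors
\[
 \EE'[N_{uv}e_v^*\cR]=\frac{1-\tau}d\,\EE'[\cR_{vv}e_u^*\cR]
 +\EE'[N_{uv}^2]\,\EE'[\cR_{vu}e_v^*\cR]+O(d^{-3/2}).
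\]
Sum over the neighbors $v$ of $u$. The middle terms contribute $O(d^{-1/2})$,
because $\sum_{v\sim u}|\cR_{vu}|=O(\sqrt d)$. Together with the variance
bound, this yields
\[
 (z-M-\Theta)\,\EE'\cR=I+\mathcal E,\qquad
 \Theta=\diag\Bigl(\frac{1-\tau}d\sum_{v\sim u}\EE'\cR_{vv}\Bigr)_{u\in V},
\]
where every row of $\mathcal E$ has length $O(d^{-1/2})$.

Let $g$ be the Cauchy transform at $z$ of the right-hand side of
\eqref{eq:bulk}. It satisfies $g=g_{\mu^\Lambda}(z')$ with $z'=z-(1-\tau)g$;
see \cite{Biane}. Here $\operatorname{Im}z'\ge2$, and
\[
 \EE'\cR=(z'-M)^{-1}
 \bigl[I+\mathcal E+(\Theta-(1-\tau)gI)\,\EE'\cR\bigr].
\]
Let $\eta^2=\frac1n\sum_u|\EE'\cR_{uu}-g|^2$. The degree assumption gives
$\|\Theta-(1-\tau)gI\|_2\le\eta+o(1)$. Taking diagonals, we get
\[
 \eta\le\Bigl(\frac1n\sum_u\bigl|(z'-M)^{-1}_{uu}-g\bigr|^2\Bigr)^{1/2}
 +\frac\eta4+o(1).
\]
By Lemma~\ref{lem:free}, $\eta\to0$ in probability. With the variance bound,
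$\frac1n\Tr\cR\to g$ in probability whenever $\operatorname{Im}z\ge2$. This
implies \eqref{eq:bulk}.

If $\mu$ has compact support, its free cumulants grow at most exponentially.
The same then holds, uniformly, for the partial sums of $\sum_k\Lambda_kb_k$.
Their supports are thus uniformly bounded, and the last assertion follows from
the additivity of free cumulants.
\end{proof}

\subsection{Proof of Theorem \ref{thm:poly}}

\begin{proof}
(i) Expand $\det(zI-H)$ over families of disjoint cycles. The factors belonging
to disjoint cycles are independent. A $2$-cycle contributes $-|H_{uv}|^2=-1$. A
cycle of length $m\ge3$ has distinct edges, so its expected contribution is
$-w_m$ by Lemma~\ref{lem:kernel}. This proves \eqref{eq:P}. For the remaining
claims, apply Lemma~\ref{lem:interlace} with $r=1$. The variable
$\varepsilon_u$ records, for each edge $uv$ with $v>u$, whether it is directed
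with or against the order.

(ii) Take the superposition of $\cB=A$ with the scalars $\Lambda_k$,
$|k|\le N$, together with $N$ copies of $\sqrt{(1-\tau)/N}$. The sum of their
squares is at most $1$. As $N\to\infty$, their $m$-th power sum tends to $w_m$
for each $m\ge2$, and their largest modulus tends to $\Lambda_0$. So
$Q_\cA\to P$, and \eqref{eq:bound1} gives the result.

(iii) We compare $P$ with the characteristic polynomial of $\Lambda_0A$, by an
induction on ratios in the style of Heilmann and Lieb \cite{HL}. Put
$X=\Lambda_0(\Delta+2)$ and $\beta=3/(2\Lambda_0\Delta)$. For $S\subseteq V$,
let $\overline P_S=\det(XI-\Lambda_0A[S])>0$. There are at most $\Delta^{m-1}$
closed walks of length $m\ge1$ from a vertex. So for $u\in S$,
\begin{equation}\label{eq:ratio}
 \frac{\overline P_{S-u}}{\overline P_S}=(XI-\Lambda_0A[S])^{-1}_{uu}
 \le\frac1X\Bigl(1+\frac1\Delta\sum_{m\ge1}
   \Bigl(\frac\Delta{\Delta+2}\Bigr)^m\Bigr)=\frac3{2X}\le\beta .
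\end{equation}

Let $c_m=\max\{w_m-\Lambda_0^m,0\}$. For odd $m$ we have $c_m=0$, because
$\Lambda_k^m+\Lambda_{-k}^m\le0$ for $k\ge1$. Since $\theta\le\pi/3$, we also
have $|\Lambda_k|\le\Lambda_0/|1+3k|$. Sum geometric series over even $m$, and
recall that $w_2=1-\tau+\sum_k\Lambda_k^2$. This gives
\begin{equation}\label{eq:excess}
 E:=\sum_{m\ge2}c_m(\Delta\beta)^{m-1}
 \le\frac{3(1-\tau)}{2\Lambda_0}
  +\Lambda_0\sum_{k\ne0}\frac{3/2}{(1+3k)^2-9/4}
 =\frac{3(1-\tau)}{2\Lambda_0}+\frac65\Lambda_0 .
\end{equation}
The last sum telescopes, since its terms are $\frac1{6k-1}-\frac1{6k+5}$.

Fix $z\ge X+E$, and let $P_S$ be the value of \eqref{eq:P} for $G[S]$. We claim
that $P_S>0$ and $P_{S-u}/P_S\le\overline P_{S-u}/\overline P_S$ for all
$u\in S$. We have $P_\emptyset=1$. Assume the claim for the proper subsets of
$S$. For a cycle $C$ of $G[S]$ through $u$, deleting its vertices one at a time
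gives
\[
 0<\frac{P_{S-C}}{P_{S-u}}\le
 \frac{\overline P_{S-C}}{\overline P_{S-u}}\le\beta^{|C|-1}.
\]
At most $\Delta^{m-1}$ cycles of length $m$ contain $u$. Expanding at $u$, we
obtain
\[
 \frac{P_S}{P_{S-u}}=z-\sum_{C\ni u}w_{|C|}\frac{P_{S-C}}{P_{S-u}}
 \ge z-E-\sum_{C\ni u}\Lambda_0^{|C|}
   \frac{\overline P_{S-C}}{\overline P_{S-u}}
 =z-E-X+\frac{\overline P_S}{\overline P_{S-u}}.
\]
This proves the claim. Hence $\lambda_1(P)\le X+E$, and \eqref{eq:additive}
follows from \eqref{eq:excess}.

For $p'=1$ all outcomes are acyclic, $\tau=1$, $\Lambda_0=3\sqrt3/(2\pi)$, and
$\frac{16}5\Lambda_0<2.65$. Finally, an acyclic orientation of $K_{\Delta+1}$
is a transitive tournament. By \cite[Theorem~2(i)]{Mohar2026} and the
inequality $\cot t\ge1/t-t/2$ for $0<t\le\pi/6$, its largest eigenvalue is
\[
 \frac{\sqrt3}2\cot\frac\pi{3(\Delta+1)}-\frac12
 \ge\Lambda_0(\Delta+1)-\frac{\sqrt3\,\pi}{24}-\frac12>\Lambda_0\Delta .
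 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}

\begin{proof}
Throughout this proof, $\zeta=i$ and $p'=1$, so that
$\Lambda_k=2/((2k+1)\pi)$. We may assume $B\ne0$. Let $\sigma$ be the order of
the labels $x$.

(i) Consider the hollow block matrices, with blocks of order $2$,
\[
 \cA=\begin{pmatrix}0&U_\sigma\\U_\sigma^*&0\end{pmatrix},\qquad
 \cB=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},
\]
where the block at $(u,v)$ is formed by the two rows indexed by $u$ and the two
columns indexed by $v$. Then $\lambda_1(\cA)=\|U_\sigma\|$ and
$\|\cB\|=\|B\|$, and the rows of $\cB$ have length at most $\sqrt\Delta$.

In \eqref{eq:Q}, odd cycles have trace zero for both matrices. For a cycle of
even length $m$, the trace has two terms. Each term for $\cA$ is the
corresponding term for $\cB$, times the indicator that the labels go
alternately up and down around the cycle, starting in a prescribed direction.
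Integrating out the local minima shows that the probability of this event is
the trace of the $(m/2)$-th power of the kernel $\min\{x,y\}$ on $(0,1)$. The
eigenvalues of this kernel are $\Lambda_k^2$, $k\ge0$, with eigenfunctions
$\sin(x/\Lambda_k)$. The probability is therefore $\sum_{k\ge0}\Lambda_k^m$.

Consequently $\EE Q_\cA$ is the limit of the polynomials of the superpositions
of $\cB$ with scalars $\Lambda_0,\dots,\Lambda_N$. Here $q=2$ and
$2\sum_{k\ge0}\Lambda_k^2=1$. By \eqref{eq:bound1},
\[
 \lambda_1(\EE Q_\cA)\le\frac2\pi\|B\|+2\sqrt{(1+4/\pi^2)\Delta}
 \le\frac2\pi\|B\|+2.38\sqrt\Delta .
\]
By scaling and \eqref{eq:bound2} with $s=4y/\pi$, we also have
\begin{equation}\label{eq:gap}
 \frac{\lambda_1(\EE Q_\cA)}{\|B\|}
 \le\Psi(y)+\frac4\pi\,y\bigl(\sqrt{y^2+1}-y\bigr)^2\qquad(y>0).
\end{equation}
Take $y=0.45$, and bound the terms of \eqref{eq:Psi} with $j\ge9$ by
$1/(2yj^2)$. The right-hand side is then at most
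\[
 \frac4\pi\,(0.45+0.6466+0.1101+0.0425+0.0222+0.0691+0.1882)<1.95 .
\]
The summands bound $y$, the terms $j=1,3,5,7$, the tail, and the last term of
\eqref{eq:gap}. Lemma~\ref{lem:interlace} now proves (i).

(ii) The matrix $H_\sigma=i(U_\sigma-U_\sigma^{\mathsf T})$ has entries
$B_{uv}K(x_u,x_v)$. It is $i$ times a real skew-symmetric matrix, so its norm
is $\lambda_1(H_\sigma)$. By Lemma~\ref{lem:kernel}, its expected
characteristic polynomial is the limit of the polynomials of the superpositions
of $\cB=B$ with scalars $\Lambda_k$, $|k|\le N$. Now $q=1$, and in the limit
each modulus $|\Lambda_k|$ occurs twice. So Lemma~\ref{lem:super} gives the
same two bounds as in (i). Apply Lemma~\ref{lem:interlace} with $r=1$.

(iii) Let $B$ be the adjacency matrix of $K_n$, so that $\|B\|=\Delta=n-1$. For
every order,
\[
 \|U_\sigma\|=\Bigl(2\sin\frac\pi{4n-2}\Bigr)^{-1},\qquad
 \|U_\sigma-U_\sigma^{\mathsf T}\|=\cot\frac\pi{2n}.
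\]
The first is the classical norm of the triangular all-ones matrix of order
$n-1$, and the second is in \cite[Lemma~1]{Mohar2026}. Both are asymptotic to
$2n/\pi$, which proves the first assertion.

For the second, let $\mu=\frac12(\delta_{-1}+\delta_1)$ and $\nu=\mu^\Lambda$.
The $R$-transform of $\Lambda_k\cdot\mu$ is
$(\sqrt{1+4\Lambda_k^2g^2}-1)/(2g)$. Adding these, we get
\[
 z=\Psi\Bigl(\frac\pi{4g_\nu(z)}\Bigr)
\]
for large real $z$. Both sides are real analytic to the right of the support of
$\nu$, where $g_\nu>0$. The identity holds on that whole interval, and so
$\max\operatorname{supp}\nu\ge C_*$. (The minimum in \eqref{eq:Psi} is an
instance of the Akemann--Ostrand norm formula \cite{AO}.)

Let $n$ be even, let $O$ be Haar distributed on $SO(n)$, and put
$Z=O\diag(I_{n/2},-I_{n/2})O^{\mathsf T}$. Let $B$ be $Z$ with its diagonal set
to zero. We use concentration on $SO(n)$ \cite[Theorem~5.17]{Meckes}: a
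function that is $L$-Lipschitz for the Hilbert--Schmidt norm deviates from its
mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$, where $c>0$
is absolute. The entries of $Z$ are centered and $2$-Lipschitz in $O$, so
$\max_{u,v}|Z_{uv}|\to0$ almost surely. Since $Z^2=I$, the matrix
$f(Z)-(\int f\,d\mu)I$ is a fixed multiple of $Z$. Hence $Z$ is almost surely
flat with limit $\mu$. As $\|B-Z\|\to0$, the same is true of $B$, and
$\|B\|\to1$.

Fix $\varepsilon>0$, and let $f\ge0$ be a bounded $1$-Lipschitz function that
is positive exactly on $(C_*-\varepsilon,\infty)$. Then $\int f\,d\nu>0$. For a
fixed order $\sigma$, put $T_\sigma=\frac1n\Tr f(H_\sigma)$. The law of $Z$ is
invariant under conjugation by permutation matrices, so $\EE T_\sigma$ does not
depend on $\sigma$. Averaging over $\sigma$ and using Lemma~\ref{lem:free}, we
get $\EE T_\sigma\to\int f\,d\nu$. By the Hoffman--Wielandt inequality,
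$T_\sigma$ is $(2/\sqrt n)$-Lipschitz in $O$. Thus $T_\sigma=0$ has probability
at most $2e^{-c'n^2}$ for some $c'>0$ and all large $n$. There are only
$n!=e^{o(n^2)}$ orders. With probability tending to one, \emph{every} order
therefore has $\|H_\sigma\|>C_*-\varepsilon$, while $\|B\|\to1$.
\end{proof}

\section{Special cases and interpretation}

\subsection{Familiar polynomials}

The polynomial $P$ connects several known ones. For $G=K_n$ and $p'=1$ it is
the characteristic polynomial of the transitive tournament. For $\zeta=i$ and
$p'=\frac12$, all $w_m$ with $m\ge3$ vanish, and $P$ is the matching polynomial
used in \cite{GMO}. The table lists the bounds on $\lambda_1(H)$ that
Theorem~\ref{thm:poly} guarantees for some orientation of any graph.
\begin{center}
\begin{tabular}{llcl}
\toprule
Orientation & Kind & $\Lambda_0$ & Bound\\
\midrule
unrestricted ($p'=\frac12$) & first & $0$ & $2\sqrt\Delta$\\[2pt]
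unrestricted ($p'=\frac12$) & second & $\frac12$ & $\frac12\Delta+3.85$\\[2pt]
acyclic ($p'=1$) & first & $\frac2\pi$ & $\frac2\pi\|A\|+2.38\sqrt\Delta$\\[2pt]
acyclic ($p'=1$) & second & $\frac{3\sqrt3}{2\pi}$ &
 $\frac{3\sqrt3}{2\pi}\Delta+2.65$\\
\bottomrule
\end{tabular}
\end{center}
The first row is slightly weaker than the result of \cite{GMO}. The second is
optimal up to the additive constant: the all-ones vector shows that every
orientation of a $\Delta$-regular graph has $\lambda_1(H)\ge\Delta/2$.

\subsection{When the bulk is not semicircular}\label{sec:examples}

Let $\zeta=\omega$. Then every $w_m$ is positive. For $p'>\frac12$ this follows
from $\Lambda_k>|\Lambda_{-k-1}|$, $k\ge0$. So for compactly supported $\mu$,
the limit in Theorem~\ref{thm:bulk} is semicircular if and only if $\mu$ is,
where $\delta_0$ counts as semicircular. For the semicircle law of variance
$1-p$, which belongs to $G(n,p)$, the limit has variance $1-p\tau$. This agrees
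with \cite[Theorem~1]{Mohar2026}.

Distance-regular graphs supply other examples. Put $B=A/\sqrt d$. The entry
$f(B)_{uv}$ depends only on the distance $j$ between $u$ and $v$. If $k_j$
vertices lie at distance $j$ from $u$, then $k_j|f(B)_{uv}|^2\le\|f\|_\infty^2$.
Hence \eqref{eq:flat} holds whenever $\mu_B\to\mu$ and the least of the numbers
$k_j$, $j\ge1$, tends to infinity.

For Paley graphs, $\mu$ is uniform on $\pm1/\sqrt2$, so $\kappa_2(\mu)=\frac12$
and $\kappa_4(\mu)=-\frac14$. Take $p'=1$. A randomly ordered $4$-cycle has two
ascents with probability $\frac23$, and one or three otherwise. Thus
$w_4=\frac23+\frac13\operatorname{Re}\omega^2=\frac12$. The limit has variance
$\frac12$ and fourth moment $\frac38$. For $G(n,\frac12)$ it has the same
variance and fourth moment $\frac12$.

The order in Theorem~\ref{thm:bulk} cannot be arbitrary. Incidence graphs of
projective planes are flat with $\mu=\frac12(\delta_{-1}+\delta_1)$. If $p'=1$
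and all points precede all lines, then $H$ is diagonally similar to $A$, and
the limit is $\mu$. A random order gives $\mu^\Lambda$, whose fourth cumulant
is half that of $\mu$.

\subsection{The constants of Oswald and Zhou}

\begin{corollary}
Every Hermitian matrix $B$, with arbitrary diagonal, has an order $\sigma$ with
$\|U_\sigma\|\le3.9\|B\|$. If $B$ is positive semidefinite with unit diagonal,
there is an order with
\[
 \|U_\sigma\|\le\min\Bigl\{1.95\|B\|,\
 \frac2\pi\|B\|+2.38\sqrt{\|B\|-1}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:order}(i) to $B$ with its diagonal removed. This matrix
has norm at most $2\|B\|$. In the second case its norm is at most $\|B\|$, and
its $u$-th row has squared length $(B^2)_{uu}-1\le\|B\|-1$.
\end{proof}

The all-ones matrix shows that $2/\pi$ is optimal here too. The second bound
can be substituted in the convergence estimate for the reordered Gauss--Seidel
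and Kaczmarz iterations in \cite[Theorem~4(b)]{OZ}.

\subsection{Further questions}

We expect that $C_*$ is the optimal constant in Theorem~\ref{thm:order}(ii).
Apart from rounding, the whole gap comes from the term $sR/(s+R)$ in
Lemma~\ref{lem:barrier}(ii): without it, \eqref{eq:gap} would give exactly
$C_*$. We also do not know the best multiple of $\|B\|$ in
Theorem~\ref{thm:order}(i), or whether $K_{\Delta+1}$ is exactly extremal in
Theorem~\ref{thm:poly}(iii) for large $\Delta$. Finally, our proofs show that
good orders exist, but they give no polynomial-time method for finding one.

\end{document}
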